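# PCA with self-tuned Gaussian perturbations

Claude

*Autonomous unpublished manuscript*

**Abstract.** A cheap way to learn a subspace online is to add Gaussian noise to the covariance matrix and predict with the top $k$ eigenvectors of the sum. For rank $k$ Principal Component Analysis in $\mathbb R^n$ this is known to give regret $O(n^{1/4}\sqrt{kT})$ over $T$ trials, whereas the minimax regret is $\Theta(\sqrt{kT})$. The gap has been attributed to the noise ignoring the eigenvectors of the data. We ask what happens if the noise still ignores the eigenvectors, but its variance is allowed to depend on the data.

We determine the answer up to absolute constants for all $T$ and all $k\le n/2$. Tuning the variance to the $k$-th eigenvalue of the covariance matrix gives regret $O(\sqrt{kT}+(knT)^{1/3})$. This is minimax optimal, with no logarithmic factors, once $T\ge n^2/k$. No rotation invariant noise does better for any horizon, even if its entire distribution is chosen anew in each trial from the past data. The dependence on the data is essential for Gaussian noise: over long horizons, the best variance schedule fixed in advance has regret $\Theta((kn)^{1/4}\sqrt T)$.

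## 1 Introduction

Principal Component Analysis (PCA) looks for a rank $k$ projection matrix $P$ that retains as much as possible of the data $x_1,\dots,x_T\in\mathbb R^n$, as measured by $\sum_t\|Px_t\|^2$. In the online version (Warmuth and Kuzmin, 2008), the algorithm commits to a projector $P_t$ before it sees $x_t$, and then gains $\|P_tx_t\|^2$. Its *regret* is the amount by which its total gain falls short of that of the best fixed projector. For points in the unit ball, $k\le n/2$ and $T\ge k$, the minimax regret is $\Theta(\sqrt{kT})$ (Nie et al., 2013). The classical algorithms that attain it decompose an $n\times n$ matrix in every trial.

Kotłowski and Warmuth (2015) avoid the decomposition with *Follow the Perturbed Leader* (FPL; Kalai and Vempala, 2005). They add a symmetric Gaussian matrix to the covariance matrix and compute only the top $k$ eigenvectors. The variance of their noise grows linearly with time, and their regret bound is $2n^{1/4}\sqrt{kT}$. They explain the extra factor by the rotation invariance of the noise, and they propose to look for perturbations that follow the eigensystem of the data.

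There is a much smaller way for the noise to adapt. It can stay Gaussian and isotropic, and change only its variance in response to the data. How much of the factor $n^{1/4}$ does this one number remove? We show that it removes all of it when $T\ge n^2/k$. For shorter horizons it removes as much as any rotation invariant noise can.

| Noise | Regret | |
|---|---|---|
| Gaussian, variance linear in $t$ | $O(n^{1/4}\sqrt{kT})$ | Kotłowski and Warmuth (2015) |
| Gaussian, self-tuned variance | $O(\sqrt{kT}+(knT)^{1/3})$ | Theorem 1 |
| Any rotation invariant noise, tuned in any way | $\Omega(\min\{T,\sqrt{kT}+(knT)^{1/3}\})$ | Theorem 2 |
| Gaussian, best fixed schedule, $T\ge Cn^2$ | $\Theta((kn)^{1/4}\sqrt T)$ | Theorem 3 |

Here is an informal reason for the exponent $1/3$. Let $k=1$, and suppose two directions compete at an eigenvalue of order $T$. Noise with entries of size $\sigma$ limits the cost of their competition to $T/\sigma$. It also tilts the leader towards the other $n-2$ directions, which wastes a fraction $n\sigma^2/T^2$ of each gain. The total $T/\sigma+n\sigma^2/T$ has minimum of order $(nT)^{1/3}$.

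Two tools turn this picture into matching bounds for every $k$. The first is a bound on the total curvature of the smoothed objective along the data, which saves a factor $\sqrt k$ over the trial-by-trial estimate. The second is a transportation argument on the rotation group. It shows that rotation invariant noise cannot hedge inside a subspace without leaking out of it.

**Related work.** The search for fast matrix algorithms with small regret was posed by Hazan et al. (2010). Gaussian perturbations for online PCA were also analyzed by Dwork et al. (2014) and Abernethy et al. (2015), with the same factor $n^{1/4}$. Garber et al. (2015) obtain $O(\sqrt{nT})$ for $k=1$ with a rank one perturbation, and their result also covers dense instances. For $k=1$, methods outside the FPL family are nearly optimal without full decompositions (Allen-Zhu and Li, 2017; Carmon et al., 2019; see also arXiv:2612.21107). Our lower bound does not apply to them. We know of no published bound for rotation invariant FPL that improves on $n^{1/4}\sqrt{kT}$.

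Several of our ingredients are borrowed. Tuning a rate to the observed gain or loss is the self-confident method of Auer et al. (2002), which Hutter and Poland (2005) applied to vector FPL. We use the view of FPL as smoothing from Abernethy et al. (2014). The shift $n\sigma^2/\theta$ of an outlying eigenvalue $\theta$ is familiar from spiked random matrices (Féral and Péché, 2007). Conditioning on a minor and taking a Schur complement is a standard way to study deformed Gaussian ensembles (see Aizenman et al., 2015).

**A conjecture revisited.** Kotłowski and Warmuth conjectured that rotation invariant noise cannot improve on their bounds. For standard PCA, our results separate three readings of this statement.

- Gaussian noise is indeed optimal among rotation invariant noises, once its variance is tuned.
- Any guarantee $c(n,k)\sqrt T$ that holds for all horizons must have $c(n,k)=\Omega((kn)^{1/4})$. This follows from Theorem 2 at $T\approx\sqrt{kn}$, and it confirms the factor $n^{1/4}$ for $k=1$.
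- At longer horizons the factor is not needed, and it disappears at $T=n^2/k$.

## 2 Problem setting

Throughout, $1\le k\le n/2$ and $\|x_t\|\le1$. This is the *sparse instance* case. The covariance matrices are $X_{<t}=\sum_{q<t}x_qx_q^\top$ and $X_{\le t}=X_{<t+1}$. We write $\lambda_1(A)\ge\lambda_2(A)\ge\cdots$ for the eigenvalues of a symmetric matrix and $\lambda_{1:k}(A)$ for the sum of the first $k$. The regret on a sequence is
$$\mathcal R=\lambda_{1:k}(X_{\le T})-\sum_{t=1}^T\mathbb E\,[x_t^\top P_tx_t],$$
where the expectation is over the algorithm's randomness. Clearly $\mathcal R\le T$.

Let $\langle A,B\rangle=\operatorname{tr}(AB)$. A *leader* of $A$ is a rank $k$ projector that maximizes $\langle P,A\rangle$. An FPL algorithm predicts with a leader of $X_{<t}+N_t$, where $N_t$ is a random symmetric matrix and ties are broken arbitrarily. The noise is *rotation invariant* if, given $x_1,\dots,x_{t-1}$, the matrices $N_t$ and $ON_tO^\top$ have the same law for every $O\in SO(n)$. This law may depend on the past instances in any way.

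The spectral, Frobenius and trace norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$. The letters $c,C$ denote positive absolute constants that may change from line to line.

Let $G=(Z+Z^\top)/2$, where $Z$ has i.i.d. standard normal entries. The law of $G$ is the Gaussian orthogonal ensemble. It is invariant under orthogonal conjugation, and its compression to a fixed subspace is the same ensemble in lower dimension. From $\mathbb E\|Z\|\le2\sqrt n$ and $\operatorname{Var}\|Z\|\le1$ (Davidson and Szarek, 2001) we get
$$\mathbb E\|G\|^2\le5n.\tag{1}$$

## 3 The algorithm

In trial $t$, let $\tau_t$ be the smallest power of two that is at least $t$. Let $\theta_t$ be the smallest of the numbers $2^j\sqrt{n/k}$, $j=0,1,\dots$, that is at least $\lambda_k(X_{<t})$. The algorithm predicts with a leader of
$$X_{<t}+\sigma_tG,\qquad\text{where}\qquad\sigma_t^3=\frac{\theta_t^2}{\sqrt k\,\big(n+\sqrt{k\tau_t}\big)}.\tag{2}$$
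It has no free parameter and does not need to know $T$. Each trial takes two computations of the top $k$ eigenpairs, one for $\theta_t$ and one for the prediction.

For the analysis, define the smoothed objective and its curvature along a unit vector $e$:
$$\Phi_\sigma(S)=\mathbb E\,\lambda_{1:k}(S+\sigma G),\qquad \kappa_\sigma(S,e)=\frac{d^2}{ds^2}\Phi_\sigma(S+s\,ee^\top)\Big|_{s=0}.$$
Consider a run of consecutive trials in which the covariance matrix grows from $S_0$ to $S_1$. Join the successive covariance matrices by line segments, and parametrize the resulting path $S(\ell)$ by its trace. Then $dS/d\ell=e(\ell)e(\ell)^\top$ for unit vectors $e(\ell)$. The *total curvature* of the run is
$$K_\sigma=\int\kappa_\sigma(S(\ell),e(\ell))\,d\ell.$$

**Lemma 1.** *If the noise is $\sigma G$ throughout the run, then*
$$\lambda_{1:k}(S_1)-\lambda_{1:k}(S_0)-\sum_{t\text{ in the run}}\mathbb E[x_t^\top P_tx_t]\;\le\;\big[\Phi_\sigma(S_0)-\lambda_{1:k}(S_0)\big]+K_\sigma .$$

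We call the bracket the *penalty*. By (1) it is always at most $k\sigma\sqrt{5n}$. It is much smaller when the $k$-th eigenvalue is large.

**Lemma 2.** *If $S\succeq0$, $\operatorname{tr}S\le\tau$ and $\lambda_k(S)\ge\theta/2>0$, then*
$$\Phi_\sigma(S)-\lambda_{1:k}(S)\le C\Big(k\sigma\sqrt{\tau/\theta}+kn\sigma^2/\theta\Big).$$

Both lemmas are routine, and their proofs are in Appendix A.

To bound the curvature we need a deterministic inequality. Let $H$ be symmetric with eigenpairs $(\lambda_i,u_i)$, and let $e$ be a unit vector. Let $(\mu_l,v_l)$, $1\le l\le n-1$, be the eigenpairs of the compression of $H$ to $e^\perp$, which we call the *minor*. Both lists are in decreasing order, so $\lambda_i\ge\mu_i\ge\lambda_{i+1}$. Put
$$y_i=(u_i^\top e)^2,\qquad c_l=v_l^\top He,\qquad a=e^\top He .$$

**Lemma 3.** *For every closed interval $J$ of length $|J|>0$,*
$$\Big(\sum_{i:\lambda_i\in J}y_i\Big)\Big(\sum_{l:\mu_l\in J}c_l^2\Big)\le|J|^2 .$$

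*Proof.* Let $z$ be the midpoint of $J$ plus $\mathrm i|J|/2$. Then $-\operatorname{Im}(z-s)^{-1}$ is positive for all real $s$, and at least $1/|J|$ for $s\in J$. By the Schur complement formula, $m=e^\top(z-H)^{-1}e$ satisfies
$$m=\sum_i\frac{y_i}{z-\lambda_i},\qquad\frac1m=z-a-\sum_l\frac{c_l^2}{z-\mu_l}.$$
So the two sums in the lemma are at most $|J|(-\operatorname{Im}m)$ and $|J|\operatorname{Im}(1/m)$. Finally, $(-\operatorname{Im}m)\operatorname{Im}(1/m)=(\operatorname{Im}m)^2/|m|^2\le1$. ∎

The next lemma is the main step. At $\theta=\tau/k$ its leading term is $\tau/(\sigma\sqrt k)$. The trial-by-trial estimate $\kappa_\sigma\le C/\sigma$ would give only $\tau/\sigma$.

**Lemma 4.** *If $\operatorname{tr}S_1\le\tau$, $\lambda_k(S_1)\le2\theta$ and $\sigma\sqrt n\le\theta$, then*
$$K_\sigma\le C\left(\frac{(k\tau)^{1/4}\theta^{3/4}}{\sigma}+k+k\ln\Big(1+\frac{\tau}{k\theta}\Big)\right).$$

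*Proof.* Fix a point $S$ of the path with direction $e$, and use the notation above for $H=S+\sigma G$. Put $\Lambda=2\theta+\sigma\|G\|$, so that $\mu_k\le\lambda_k\le\Lambda$. For $r=1,2,4,\dots$ define
$$I_r=\{i\ge1:\ r\le k+1-i<2r\},\qquad Y_r=\sum_{i\in I_r}y_i\,\mathbf 1\{\lambda_i\le\Lambda+\theta\}.$$
The sets $I_r$ partition $\{1,\dots,k\}$ and are empty for $r>k$. Also $0\le Y_r\le1$. We first prove
$$\kappa_\sigma(S,e)\le\frac C\sigma\sum_r\frac{(\mathbb EY_r)^{3/4}}{\sqrt r}+2\,\mathbb E\sum_{i\le k}\frac{y_i}{\max\{\theta,\lambda_i-\Lambda\}},\tag{3}$$
and then integrate it along the path.

*Splitting the curvature.* By rotation invariance, $a=e^\top Se+\sigma g$, where $g$ is standard normal and independent of the minor and of the $c_l$. Given the minor, the $c_l$ are independent Gaussians with variance $\sigma^2/2$ and some means. Almost surely the interlacing is strict for every value of $a$.

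The derivative of $\Phi_\sigma$ in the direction $ee^\top$ is $\mathbb E\sum_{i\le k}y_i$. Moving $S$ in this direction only shifts the mean of $a$. Differentiating the density of $a$ therefore gives
$$\kappa_\sigma(S,e)=\frac1\sigma\,\mathbb E\Big[g\sum_{i\le k}y_i\Big].$$

Let $b=\min\{\mu_{k-7},\,\mu_k+\theta\}$, where $\mu_l=+\infty$ for $l\le0$. Let $f$ be the continuous function that is $0$ below $\mu_k$, is $1$ above $b$, and is linear in between. Note that $f$ depends only on the minor. Set $\psi=e^\top f(H)e=\sum_{i\le k}y_if(\lambda_i)$.

As a function of $a$, the quantity $\psi$ is continuous and piecewise smooth. Its derivative is
$$\psi'=\sum_{i,j}y_iy_j\,f[\lambda_i,\lambda_j],$$
where $f[\cdot,\cdot]$ is the divided difference. Gaussian integration by parts in $g$ gives
$$\kappa_\sigma(S,e)=\mathbb E\psi'+\frac1\sigma\,\mathbb E\Big[g\sum_{i\le k}y_i\big(1-f(\lambda_i)\big)\Big].\tag{4}$$

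A nonzero term in the last sum has $\lambda_i<b$. This forces $i\ge k-6$ and $\lambda_i\le\Lambda+\theta$, so the sum lies between $0$ and $Y_1+Y_2+Y_4$. By Hölder's inequality and $Y_r\le1$, we have $\mathbb E[|g|Y_r]\le3^{1/4}(\mathbb EY_r)^{3/4}$. Hence the second term of (4) is covered by the first term of (3).

*Bounding $\psi'$.* Let $J_{ij}$ be the smallest interval containing $\lambda_i,\lambda_j,\mu_k$ and $b$. We claim that
$$0\le f[\lambda_i,\lambda_j]\le1/|J_{ij}|.$$
This is clear if both points are inside $[\mu_k,b]$ or both are outside. Otherwise, let $\delta=b-\mu_k$. Let $p\le\delta$ and $q$ be the lengths of the parts of the segment between the two points that lie inside and outside $[\mu_k,b]$. The claim then reads $p/(\delta(p+q))\le1/(\delta+q)$, which holds because $p\le\delta$.

The divided difference vanishes when both indices exceed $k$. Hence
$$\psi'\le2\sum_{i\le k}y_iA_i,\qquad A_i=\sum_{j\ge i}\frac{y_j}{|J_{ij}|}.$$

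Call an index $i\le k$ *crowded* if $b=\mu_{k-7}$ and $\lambda_i<\mu_k+\theta$. If $i$ is not crowded, then $|J_{ij}|\ge\max\{\theta,\lambda_i-\mu_k\}$ for all $j$. Since $\sum_jy_j=1$ and $\mu_k\le\Lambda$, these indices contribute at most the second term of (3).

Now let $i\in I_r$ be crowded, which requires $k\ge8$. Put
$$q_r=\max\{r,8\},\qquad V_r=\sum_{l=k+1-q_r}^{k}c_l^2 .$$
The interval $J_{ij}$ contains $\lambda_i,\dots,\lambda_j$ and every $\mu_l$ whose index appears in $V_r$. By Lemma 3,
$$A_i\le\frac1{\sqrt{V_r}}\sum_{j\ge i}\frac{y_j}{\sqrt{y_i+\dots+y_j}}\le\frac2{\sqrt{V_r}}.$$
So the crowded indices in $I_r$ contribute at most $4Y_r/\sqrt{V_r}$ to $\psi'$.

Given the minor, $2V_r/\sigma^2$ is a noncentral chi-square variable with $q_r$ degrees of freedom. It stochastically dominates the central one, so
$$\mathbb E\,V_r^{-2}\le\frac4{\sigma^4(q_r-2)(q_r-4)}\le\frac{12}{\sigma^4r^2}.$$
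Hölder's inequality gives $\mathbb E[Y_r/\sqrt{V_r}]\le2(\mathbb EY_r)^{3/4}/(\sigma\sqrt r)$. This proves (3).

*Integrating along the path.* Use the same $G$ for all $\ell$, so that $\Lambda$ does not depend on $\ell$. Each $\lambda_i$ is a nondecreasing Lipschitz function of $\ell$, with $d\lambda_i/d\ell=y_i$ almost everywhere. It stays between $-\sigma\|G\|$ and $\lambda_i(S_1)+\sigma\|G\|$. Changing variables from $\ell$ to $\lambda_i$ gives
$$\int y_i\,\mathbf 1\{\lambda_i\le\Lambda+\theta\}\,d\ell\le3\theta+2\sigma\|G\|,$$
$$\int\frac{y_i\,d\ell}{\max\{\theta,\lambda_i-\Lambda\}}\le\frac{3\theta+2\sigma\|G\|}{\theta}+\ln\Big(1+\frac{\lambda_i(S_1)}\theta\Big).$$
By (1) and the hypothesis, $\sigma\,\mathbb E\|G\|\le\sqrt5\,\theta$.

The first inequality thus gives $\int\mathbb EY_r\,d\ell\le Cr\theta$. The parameter $\ell$ ranges over an interval of length at most $\tau$, so
$$\sum_r\frac1{\sqrt r}\int(\mathbb EY_r)^{3/4}d\ell\le\sum_{r\le k}\frac{\tau^{1/4}(Cr\theta)^{3/4}}{\sqrt r}\le C(k\tau)^{1/4}\theta^{3/4},$$
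where $r$ runs over powers of two. Summing the second inequality over $i\le k$ and using concavity of the logarithm gives the other two terms of the lemma. ∎

**Theorem 1.** *For every $T$ and every sequence of instances, algorithm (2) satisfies*
$$\mathcal R\le C\Big(\sqrt{kT}+(knT)^{1/3}\Big).$$

*Proof.* If $T\le\sqrt{kn}$, then $\mathcal R\le T\le(knT)^{1/3}$. So assume $T>\sqrt{kn}$.

Both $\tau_t$ and $\theta_t$ are nondecreasing. Split the trials into runs on which the pair $(\tau_t,\theta_t)$ is constant. The regret is the sum of the left-hand sides of Lemma 1 over these runs. The runs with $\tau<\sqrt{kn}$ contain at most $\sqrt{kn}\le(knT)^{1/3}$ trials in total, and each trial contributes at most one.

Fix a run with $\tau\ge\sqrt{kn}$, and put
$$R=R(\tau)=\big(k\tau(n+\sqrt{k\tau})\big)^{1/3},\qquad u=\frac{k\theta}{\tau}.$$
Then $\sigma=u^{2/3}\tau/(\sqrt k\,R)$, $R^2\ge k\tau$ and $R^3\ge kn\tau$. Since $\lambda_k(X_{<t})\le\tau/k$ and $1\le\sqrt{n/k}\le\tau/k$, we also have $k/\tau\le u\le2$.

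Lemma 4 applies, because $\lambda_k(S_1)\le\theta+1\le2\theta$ and, by (2),
$$(\sigma\sqrt n/\theta)^3\le\sqrt{n/k}\,/\theta\le1.$$
Its terms are
$$\frac{(k\tau)^{1/4}\theta^{3/4}}\sigma=R\,u^{1/12},\qquad k+k\ln(1+1/u)\le Cku^{-1/4}\le CR\,u^{1/4}.$$
The last step uses $k\le\sqrt{k\tau u}$.

If $\theta>\sqrt{n/k}$, then $\lambda_k(S_0)>\theta/2$, and Lemma 2 bounds the penalty. Its terms are
$$k\sigma\sqrt{\tau/\theta}=\frac{k\tau}R\,u^{1/6}\le R\,u^{1/6},\qquad\frac{kn\sigma^2}\theta=\frac{kn\tau}{R^2}\,u^{1/3}\le R\,u^{1/3}.$$
If $\theta=\sqrt{n/k}$, the penalty is at most $k\sigma\sqrt{5n}\le\sqrt{5kn}\le\sqrt5\,R$. This case occurs at most once for each $\tau$.

For fixed $\tau$, the values of $u$ are distinct terms of a geometric sequence with ratio two, and all are at most $2$. The runs with this $\tau$ therefore contribute at most $CR(\tau)$ together. Since $R(\tau)\le\sqrt{k\tau}+(kn\tau)^{1/3}$, summing over the powers of two $\tau\le2T$ finishes the proof. ∎

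When $T\ge n^2/k$ we have $(knT)^{1/3}\le\sqrt{kT}$, so the algorithm attains the minimax regret up to a constant.

## 4 The lower bound

We use three known facts.

**(F1)** If $D$ is a symmetric $m\times m$ matrix with zero trace and $k\le m/2$, then $\lambda_{1:k}(D)\ge\frac k{2m}\|D\|_1$. Indeed, $j\mapsto\lambda_{1:j}(D)$ is concave, vanishes at $0$ and $m$, and has maximum $\|D\|_1/2$.

**(F2)** If $Y$ is a centered sum of independent Bernoulli variables and has variance $v$, then $\mathbb E|Y|\ge\frac12\min\{v,\sqrt v\}$. This follows from $\mathbb EY^4\le v+3v^2$ and Hölder's inequality. It also covers hypergeometric variables, which are distributed as such sums (Vatutin and Mikhailov, 1982).

**(F3)** Let $n\ge3$, and let $O'\in SO(n)$ have density at most $A$ with respect to the Haar probability measure. Then $O'$ can be coupled with a Haar distributed $O''$ so that
$$\mathbb E\|O'-O''\|_F^2\le\frac{8\ln A}{n-2}.$$
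This is Talagrand's transportation inequality $W_2^2\le(2/\rho)\,\mathrm{KL}$ under a lower bound $\rho$ on the Ricci curvature (Otto and Villani, 2000). For $SO(n)$ with the Frobenius metric, $\rho=(n-2)/4$ (Anderson et al., 2010, Appendix F).

The next lemma describes the limitation of rotation invariant noise. When the data lie in a subspace, the perturbed leader must either favor the larger eigenvalues in that subspace or leak out of it.

**Lemma 5.** *Let $S=\theta\Pi+D$, where $\theta\ge0$, $\Pi$ is a projector of rank at least two, and $D=\Pi D\Pi$ is symmetric with zero trace. Let $N$ be rotation invariant and let $P$ be a leader of $S+N$.*

*(a) We have $\mathbb E\langle P,D\rangle\ge0$.*

*(b) Suppose that $\Pi$ has rank $2k$ and $n\ge4$. Put $\omega=k-\langle P,\Pi\rangle$ and $\eta=15k/\sqrt n$. Then*
$$\mathbb E\langle P,D\rangle\ge\frac{\|D\|_1}8-\big(\sqrt{\mathbb E\omega}+2\eta\big)\|D\|_F-\theta\big(2\eta\sqrt{\mathbb E\omega}+\eta^2\big).$$

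*Proof.* Draw a Haar rotation $O$ independently of $(N,P)$. Put $\hat N=ONO^\top$ and $\hat P=OPO^\top$. By rotation invariance, $\hat N$ is independent of $O$. The projector $\hat P$ is a leader of $OSO^\top+\hat N$, so for any rotation $O''$,
$$\langle\hat P,\,O''SO''^\top-OSO^\top\rangle\le\lambda_{1:k}(O''SO''^\top+\hat N)-\lambda_{1:k}(OSO^\top+\hat N).$$
Suppose that $O''$ is Haar distributed given $\hat N$. Then the right-hand side has conditional mean zero, however $O''$ is coupled with $O$ and $P$. Therefore
$$\mathbb E\langle\hat P,\,O''SO''^\top-OSO^\top\rangle\le0.\tag{5}$$

Let $\Gamma$ be the group of rotations that fix the kernel of $\Pi$ pointwise. For (a), take $O''=OQ$, where $Q$ is an independent Haar element of $\Gamma$. Since $\mathbb E\,QDQ^\top=0$, inequality (5) becomes $-\mathbb E\langle P,D\rangle\le0$.

For (b) we choose $Q$ to align $D$ with $P$, and then repair the law of $OQ$. A volume argument gives a $1/16$-net $\mathcal Q\subset\Gamma$ in spectral norm with $|\mathcal Q|\le33^{4k^2}\le e^{14k^2}$.

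The matrix $B=\Pi P\Pi$ has rank at most $k$ and trace $k-\omega$, and $0\preceq B\preceq\Pi$. Hence there is a rank $k$ projector $\bar P$ with $B\preceq\bar P\preceq\Pi$, and it satisfies $\|\bar P-B\|_F\le\sqrt\omega$. By (F1), some $Q_0\in\Gamma$ has $\langle\bar P,Q_0DQ_0^\top\rangle\ge\|D\|_1/4$. Replacing $Q_0$ by the nearest $Q\in\mathcal Q$ loses at most $\|D\|_1/8$. Thus
$$\langle P,QDQ^\top\rangle\ge\|D\|_1/8-\sqrt\omega\,\|D\|_F.\tag{6}$$

Let $O'=OQ$. By a union bound over the value of $Q$, the law of $O'$ given $\hat N$ has density at most $|\mathcal Q|$. Apply (F3) conditionally on $\hat N$. This gives a Haar distributed $O''$ such that $\delta=\|O''-O'\|_F$ satisfies
$$\mathbb E\delta^2\le112k^2/(n-2)\le\eta^2.$$

It remains to control the effect of replacing $O'$ by $O''$. Since $O'\Pi O'^\top=O\Pi O^\top$, we have $\|(I-\Pi)O'^\top\hat P\|_F^2=\omega$. By the triangle inequality,
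$$\langle\hat P,O''\Pi O''^\top\rangle=k-\|(I-\Pi)O''^\top\hat P\|_F^2\ge k-(\sqrt\omega+\delta)^2 .$$
Also $\|O''DO''^\top-O'DO'^\top\|_1\le2\delta\|D\|_F$. Together with (6), these give
$$\langle\hat P,\,O''SO''^\top-OSO^\top\rangle\ge\frac{\|D\|_1}8-\langle P,D\rangle-(\sqrt\omega+2\delta)\|D\|_F-\theta(2\delta\sqrt\omega+\delta^2).$$
Take expectations, and apply (5) and the Cauchy–Schwarz inequality. ∎

The hard sequence is built from shuffled decks. Let $\Pi$ project onto the first $2k$ standard basis vectors, and fix an integer $L\ge1$. A *deck* contains $L$ copies of each of these vectors, so it has $M=2kL$ cards. The adversary deals independently shuffled decks, one after another, until trial $T$.

Before trial $t$ we have $X_{<t}=\theta\Pi+D_t$, where $\theta=(t-1)/(2k)$ and $D_t$ is diagonal with zero trace. If $s$ cards of the current deck have been dealt, the conditional mean of $x_tx_t^\top$ is
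$$\frac\Pi{2k}-\frac{D_t}{M-s}.$$
The best projector gains at least $T/2$. Writing $\omega_t=k-\langle P_t,\Pi\rangle$ and averaging over the sequence, we get
$$\mathbb E\mathcal R\ge\sum_{t=1}^T\left(\frac{\mathbb E\omega_t}{2k}+\frac{\mathbb E\langle P_t,D_t\rangle}{M-s}\right).\tag{7}$$
For rotation invariant noise, Lemma 5(a) shows that both parts of every summand are nonnegative.

Call a trial *central* if $M/4\le s\le M/2$. At least a quarter of the trials of a complete deck are central. In a central trial, each of the first $2k$ diagonal entries of $D_t$ is a centered hypergeometric variable with variance
$$\frac s{2k}\Big(1-\frac1{2k}\Big)\frac{M-s}{M-1}\in\Big[\frac{3L}{32},\frac L2\Big].$$
Hence, by (F2),
$$\mathbb E\|D_t\|_1\ge\tfrac3{32}\,k\sqrt L,\qquad\mathbb E\|D_t\|_F^2\le kL.\tag{8}$$

**Theorem 2.** *For every $T$ and every FPL algorithm with rotation invariant noise, there is a sequence of unit vectors on which*
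$$\mathcal R\ge c\,\min\Big\{T,\ \sqrt{kT}+(knT)^{1/3}\Big\}.$$
*The same holds for any noise that is independent of the data, whether or not it is rotation invariant.*

*Proof.* We first recall why every algorithm has regret at least $c\min\{T,\sqrt{kT}\}$. Draw the instances independently and uniformly from the first $2k$ basis vectors. The algorithm gains at most $T/2$ in expectation. By (F1) and (F2), the best projector gains at least $T/2+c\min\{T,\sqrt{kT}\}$ in expectation.

Let $\varepsilon$ be a small absolute constant. The bound just recalled proves the theorem if $T<4k$ or $kT>\varepsilon n^2$. So assume $T\ge4k$ and $kT\le\varepsilon n^2$, and use decks with
$$L=\Big\lceil\big(T^2/(kn)\big)^{2/3}\Big\rceil.$$
For small $\varepsilon$ we then have $n\ge4$ and $M\le2k+2\varepsilon^{1/3}T\le T$. So there are at least $T/8$ central trials. We also have
$$\frac kn\le\sqrt\varepsilon,\qquad\frac T{n\sqrt L}\le\varepsilon^{1/3},\qquad\frac{T^2}{knL}\le\sqrt L.\tag{9}$$

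Fix a central trial and put $\gamma=\mathbb E\omega_t/k$. Apply Lemma 5(b) given the past instances, and then average over them. Using (8), the Cauchy–Schwarz inequality and $\theta\le T/(2k)$,
$$\frac{\mathbb E\langle P_t,D_t\rangle}{k\sqrt L}\ge\frac3{256}-\sqrt\gamma-30\sqrt{\frac kn}-15\sqrt{\frac{\gamma T^2}{knL}}-\frac{113\,T}{n\sqrt L}.$$

If $\gamma\le\varepsilon/\sqrt L$, then by (9) the right-hand side is at least $1/256$ for small $\varepsilon$. In that case the second part of the summand in (7) is at least $c/\sqrt L$. If $\gamma>\varepsilon/\sqrt L$, the first part is at least $c/\sqrt L$. Summing over the central trials,
$$\mathbb E\mathcal R\ge\frac{cT}{\sqrt L}\ge c\min\{T,(knT)^{1/3}\}.$$
Some fixed sequence attains this average. Together with the general lower bound, this proves the first claim.

For the second claim, rotate the whole random sequence by one independent Haar rotation $O$. Then $O^\top P_tO$ is a leader of the unrotated covariance matrix plus $O^\top N_tO$. Given the unrotated instances, this noise is rotation invariant, so the argument above applies. ∎

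The same tools show that the variance in (2) has to depend on the data. The proof is in Appendix B.

**Theorem 3.** *Let $T\ge C_0n^2$, where $C_0$ is a sufficiently large absolute constant. Consider FPL with noise $\sigma_tG$, where $\sigma_1,\dots,\sigma_T\ge0$ are fixed in advance. The smallest worst-case regret over all such schedules is $\Theta((kn)^{1/4}\sqrt T)$. The lower bound holds for sequences of unit vectors.*

## 5 Conclusions

For online PCA with $k\le n/2$, the best regret of a perturbed leader with rotation invariant noise is
$$\Theta\Big(\min\big\{T,\ \sqrt{kT}+(knT)^{1/3}\big\}\Big).$$
There are three regimes. Up to $T=\sqrt{kn}$, such noise cannot avoid linear regret. Between $\sqrt{kn}$ and $n^2/k$, the regret is of order $(knT)^{1/3}$. Beyond $n^2/k$, rotation invariance costs only a constant factor. A single algorithm is optimal in all three regimes: Gaussian noise whose variance is set from the $k$-th eigenvalue of the covariance matrix.

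We have treated only sparse instances with $k\le n/2$. For $k$ close to $n$ the minimax regret is governed by the small losses in the discarded directions, and the corresponding question remains open.

## Appendix A. Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* The function $\Phi_\sigma$ is smooth and convex, and $\nabla\Phi_\sigma(X_{<t})=\mathbb EP_t$. Write $x_tx_t^\top=\alpha\,ee^\top$ with $\alpha\le1$. Taylor's formula gives
$$\Phi_\sigma(X_{\le t})-\Phi_\sigma(X_{<t})-\mathbb E[x_t^\top P_tx_t]=\int_0^\alpha(\alpha-s)\,\kappa_\sigma(X_{<t}+s\,ee^\top,e)\,ds.$$
Since $\kappa_\sigma\ge0$, we may replace $\alpha-s$ by one. Sum over the run, and use $\lambda_{1:k}(S_1)\le\Phi_\sigma(S_1)$, which is Jensen's inequality. ∎

*Proof of Lemma 2.* Let $\Pi$ project onto the eigenvectors of $S$ with eigenvalue at least $\theta/4$. Its rank is between $k$ and $4\tau/\theta$. We claim that for every symmetric $N$,
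$$\lambda_{1:k}(S+N)\le\lambda_{1:k}(S)+k\|\Pi N\Pi\|+16k\|N\|^2/\theta .$$
If $\|N\|\ge\theta/16$, this follows from Weyl's inequality. Otherwise, the two off-diagonal blocks of $N$ together are bounded above by $(16\|N\|^2/\theta)\Pi+(\theta/16)(I-\Pi)$. Hence
$$S+N\preceq\Pi S\Pi+\Big(\|\Pi N\Pi\|+\frac{16\|N\|^2}\theta\Big)\Pi+\frac{3\theta}8(I-\Pi).$$
Because $\lambda_k(S)\ge\theta/2$, the top $k$ eigenvalues of the right-hand side come from the range of $\Pi$. This proves the claim. Now take $N=\sigma G$, and apply (1) to $G$ and to its compression. ∎

## Appendix B. Proof of Theorem 3

Put $\bar\sigma=\sqrt T/(k^{3/4}n^{1/4})$ and
$$\bar R=(kn)^{1/4}\sqrt T=k\bar\sigma\sqrt n=T/(\bar\sigma\sqrt k).$$

*Upper bound.* Use $\sigma_t=\bar\sigma$ and treat the whole game as one run. The penalty is at most $\sqrt5\,\bar R$. Lemma 4 applies with $\tau=T$ and $\theta=T/k$, and gives $K_{\bar\sigma}\le C(\bar R+k)\le C\bar R$.

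*Lower bound.* We may assume that $k/n$ is below a small absolute constant, since otherwise the general bound $c\sqrt{kT}$ suffices. Call a trial *loud* if $\sigma_t\ge\bar\sigma$.

**Case 1: fewer than $T/100$ trials are loud.** Use the decks of Section 4 with $L=\lceil C_1k\bar\sigma^2\rceil$, where $C_1$ is a large constant. Note that $k\bar\sigma^2=T/\sqrt{kn}\ge1$. For small $k/n$ we have $M\le T/8$. The second half of the game then contains at least $T/16-T/100$ central trials that are not loud.

In such a trial $\theta\ge T/(8k)$. Since $P_t$ is a leader,
$$\langle P_t,D_t\rangle\ge\lambda_{1:k}(\theta\Pi+D_t+\sigma_tG)-\lambda_{1:k}(\theta\Pi+\sigma_tG).$$
Take expectations. Bound the first term from below by Jensen's inequality and (F1), and the second from above by Lemma 2. This gives
$$\mathbb E\langle P_t,D_t\rangle\ge\tfrac14\,\mathbb E\|D_t\|_1-C\big(k^{3/2}\bar\sigma+k^2n\bar\sigma^2/T\big).$$
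Since $T\ge n^2$, the second term in parentheses is at most the first. For large $C_1$, (8) shows that the right-hand side is at least $ck\sqrt L$. By (7), $\mathbb E\mathcal R\ge cT/\sqrt L\ge c\bar R$.

**Case 2: at least $T/100$ trials are loud.** We first note that
$$\mathbb E\lambda_{1:k}(G)\ge c_1k\sqrt n$$
for an absolute constant $c_1\in(0,1]$. To see this, apply (F1) to the traceless part $D$ of $G$, and use $\mathbb E\|D\|_1\ge(\mathbb E\|D\|_F)^2/\mathbb E\|D\|\ge cn^{3/2}$.

Let $w=\lfloor c_1\bar R/4\rfloor$. For large $C_0$ we have $n\le w\le T$. Some window of $w$ consecutive trials contains at least $w/200$ loud ones. Let $t_0\ge0$ be the last multiple of $n$ before this window. Up to trial $t_0$, deal independent random permutations of all $n$ basis vectors. Afterwards, draw the instances independently and uniformly from the first $k$ basis vectors. Let $\Pi_k$ project onto those $k$ vectors.

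In the first part, the conditional mean of $x_tx_t^\top$ is $I/n-D_t/(n-s)$. Here $D_t$ is the traceless part of $X_{<t}$, and $s$ counts the vectors already dealt from the current permutation. By Lemma 5(a) with $\Pi=I$, the algorithm's expected gain in this part is at most $kt_0/n$, which is the gain of $\Pi_k$. In each later trial, the algorithm falls behind $\Pi_k$ by $\mathbb E\omega_t/k\ge0$, where now $\omega_t=k-\langle P_t,\Pi_k\rangle$.

Consider a loud trial in the window. There $X_{<t}$ is a multiple of $I$ plus a positive semidefinite matrix of trace at most $2w$. Therefore
$$\sigma_t\lambda_{1:k}(G)\le\sigma_t\langle P_t,G\rangle+2w.$$
We have $\mathbb E\langle\Pi_k,G\rangle=0$ and $\|P_t-\Pi_k\|_1\le2\sqrt{k\omega_t}$. Taking expectations and using (1),
$$c_1k\sqrt n\le2\sqrt{5nk\,\mathbb E\omega_t}+\frac{2w}{\bar\sigma}\le2\sqrt{5nk\,\mathbb E\omega_t}+\frac{c_1k\sqrt n}2 .$$
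Thus $\mathbb E\omega_t\ge ck$. Summing over the loud trials of the window gives $\mathbb E\mathcal R\ge cw\ge c\bar R$. ∎

## References

- J. Abernethy, C. Lee, A. Sinha and A. Tewari. Online linear optimization via smoothing. *COLT*, 2014.
- J. Abernethy, C. Lee and A. Tewari. Spectral smoothing via random matrix perturbations. arXiv:1507.03032, 2015.
- M. Aizenman, R. Peled, J. Schenker, M. Shamis and S. Sodin. Matrix regularizing effects of Gaussian perturbations. arXiv:1509.01799, 2015.
- Z. Allen-Zhu and Y. Li. Follow the compressed leader: faster online learning of eigenvectors and faster MMWU. *ICML*, 2017.
- G. Anderson, A. Guionnet and O. Zeitouni. *An Introduction to Random Matrices*. Cambridge University Press, 2010.
- P. Auer, N. Cesa-Bianchi and C. Gentile. Adaptive and self-confident on-line learning algorithms. *J. Comput. Syst. Sci.*, 64, 2002.
- Y. Carmon, J. Duchi, A. Sidford and K. Tian. A rank-1 sketch for matrix multiplicative weights. *COLT*, 2019.
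- K. Davidson and S. Szarek. Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, vol. 1, 2001.
- C. Dwork, K. Talwar, A. Thakurta and L. Zhang. Analyze Gauss: optimal bounds for privacy-preserving principal component analysis. *STOC*, 2014.
- D. Féral and S. Péché. The largest eigenvalue of rank one deformation of large Wigner matrices. *Comm. Math. Phys.*, 272, 2007.
- D. Garber, E. Hazan and T. Ma. Online learning of eigenvectors. *ICML*, 2015.
- E. Hazan, S. Kale and M. Warmuth. On-line variance minimization in $O(n^2)$ per trial? *COLT*, 2010.
- M. Hutter and J. Poland. Adaptive online prediction by following the perturbed leader. *JMLR*, 6, 2005.
- A. Kalai and S. Vempala. Efficient algorithms for online decision problems. *J. Comput. Syst. Sci.*, 71, 2005.
- W. Kotłowski and M. Warmuth. PCA with Gaussian perturbations. arXiv:1506.04855, 2015.
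- J. Nie, W. Kotłowski and M. Warmuth. On-line PCA with optimal regrets. arXiv:1306.3895, 2013.
- F. Otto and C. Villani. Generalization of an inequality by Talagrand and links with the logarithmic Sobolev inequality. *J. Funct. Anal.*, 173, 2000.
- V. Vatutin and V. Mikhailov. Limit theorems for the number of empty cells in an equiprobable scheme for group allocation of particles. *Theory Probab. Appl.*, 27, 1982.
- M. Warmuth and D. Kuzmin. Randomized online PCA algorithms with regret bounds that are logarithmic in the dimension. *JMLR*, 9, 2008.
- *Nearly optimal online PCA with linear memory.* arXiv:2612.21107, 2026.
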